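\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sC}{\mathcal{C}}
\newcommand{\sD}{\mathcal{D}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\sL}{\mathcal{L}}
\newcommand{\sO}{\mathcal{O}}
\newcommand{\sR}{\mathcal{R}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\sT}{\mathcal{T}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\Lbar}{\overline{\sL}}
\newcommand{\Lhat}{\hat{\sL}}
\newcommand{\Lsup}{\sL_{\mathrm{sup}}}

\title{Simpler Proofs for Sample-Specific Debiasing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sample-specific debiasing corrects a contrastive loss for false negatives
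using an estimated class probability for each data point. The main theoretical
result of \citet{wang2023} bounds the gap between this loss and its ideal
counterpart by two sampling errors and a misspecification error. Their proof
constructs a tail bound and integrates it. We prove the result in a few lines,
with smaller constants, from the mean value theorem and the variance of a
sample mean. We also prove the classification generalization theorem that they
derive from it. Our proof of that theorem needs no Jacobians, and it accounts
for a change in the label distribution that the original argument overlooks.
\end{abstract}

\section{Introduction}

In this paper, we give a short proof of the approximation bound for
sample-specific debiased contrastive learning
\citep[Proposition~1]{wang2023}. The bound concerns a difference of
expectations, so it suffices to control the mean absolute error of the
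debiased estimator. No concentration inequality is needed for this.

Debiased contrastive learning is due to \citet{chuang2020}, who bound its
approximation error when all classes are equally likely. \citet{wang2023}
allow any class distribution and any estimate of it. Theirs is the only proof
of the general statement that we know. It splits a deviation event into two
tails, linearizes the logarithm in each, takes a three-way union bound,
applies Hoeffding's inequality twice, bounds the third event by an indicator,
and integrates the result. We keep two of its algebraic observations: clipping
cannot increase the error of the estimator, and that error is a sum of three
terms. We replace the rest by one pointwise inequality and one variance bound.

This way of arguing has precedents for the uncorrected contrastive loss.
\citet[Theorem~1]{wangisola2020} and \citet[Lemma~A.2]{wang2022} bound its
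sampling error through the Lipschitz constant of the logarithm and the mean
deviation of an average. \citet{whiteley2026} obtains a faster rate for that
loss. Our contribution here is to see that the first-moment argument also
handles clipping, subtraction of a second average, and misspecified class
probabilities.

In their appendix, \citet{wang2023} use the approximation bound to obtain a
generalization theorem for downstream classification, in the framework of
\citet{saunshi2019}. We prove this theorem as well. A direct perturbation
estimate replaces their two Jacobian computations and removes a factor
$\sqrt{N+M}$, where $N$ and $M$ count negative and positive samples. Savings
of this kind are known for the uncorrected loss \citep{lei2023,whiteley2026}.
We also repair their comparison of the supervised and contrastive losses. We
invoke no result of the papers cited so far.

\subsection*{Generalizable Insights}

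Our proofs show that (i) the approximation bound depends only on the range and
the first two moments of two sample averages, (ii) it remains valid when the
positive sample is reused in the correction, as is common in practice, and
(iii) with nonuniform classes, drawing a task and then a label within it
changes the label distribution, which a downstream guarantee must take into
account.

\section{Methods}

We recall the setting of \citet{wang2023} and then state the approximation
bound.

\subsection{Notation and Problem Setup}

Let $\rho$ be a distribution on a discrete set $\sC$ of latent classes, with
$0<\rho(c)<1$. Class $c$ has a distribution $\sD_c$ on the data space $\sX$.
An anchor $x$ is generated by drawing its class $c_x\sim\rho$ and then
$x\sim\sD_{c_x}$. The data distribution and the distribution of true negatives
for class $c$ are
\[
  \sD\triangleq\sum_{j\in\sC}\rho(j)\sD_j,
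  \qquad
  \sE_c\triangleq\sum_{j\ne c}\frac{\rho(j)}{1-\rho(c)}\sD_j
  =\frac{\sD-\rho(c)\sD_c}{1-\rho(c)}.
\]
Given the anchor and its class, we independently draw $x^+\sim\sD_{c_x}$,
$u_1,\dots,u_N\sim\sD$, and $v_1,\dots,v_M\sim\sD_{c_x}$. The similarity
$s:\sX\times\sX\to\R$ is any function with $|s|\le\gamma^2$, for example
$s(x,x')=f(x)^\top f(x')$ for an encoder $f:\sX\to\R^D$ with
$\|f(\cdot)\|\le\gamma$. All functions and suprema are assumed measurable.

\subsection{Debiased Contrastive Learning}

The ideal objective uses the exact mean over true negatives:
\[
  \Lbar\triangleq\E\log\bigl(1+N\bar g\,e^{-s(x,x^+)}\bigr),
  \qquad
  \bar g\triangleq\E_{x^-\sim\sE_{c_x}}\bigl[e^{s(x,x^-)}\bigr].
\]
Debiasing estimates $\bar g$ from the two averages
\[
  U\triangleq\frac1N\sum_{n=1}^N e^{s(x,u_n)},
  \qquad
  V\triangleq\frac1M\sum_{m=1}^M e^{s(x,v_m)}.
\]

\subsection{Sample-specific Class Probabilities}

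Let $\eta(x)\ne1$ be an arbitrary estimate of $\rho(c_x)$. The estimator, its
clipped version, and the debiased loss are
\[
  g_0\triangleq\frac{U-\eta(x)V}{1-\eta(x)},
  \qquad
  g\triangleq\max\{g_0,e^{-\gamma^2}\},
  \qquad
  \sL\triangleq\E\log\bigl(1+Ng\,e^{-s(x,x^+)}\bigr).
\]

\begin{proposition}\label{prop:main}
For all such $s$ and $\eta$, and all $N,M\ge1$, we have
$|\sL-\Lbar|\le\varepsilon(\eta)$, where
\[
  \varepsilon(\eta)\triangleq(e^{2\gamma^2}-1)\,
  \E\left[
    \frac{1}{2\sqrt N}\,\frac{1}{1-\rho(c_x)}
    +\frac{1}{2\sqrt M}\,\frac{\rho(c_x)}{1-\rho(c_x)}
    +\left|\frac1{1-\eta(x)}-\frac1{1-\rho(c_x)}\right|
  \right].
\]
\end{proposition}

Appendix~\ref{app:main} contains the proof.

\citet{wang2023} normalize to $\gamma=1$ and obtain the same three terms with
coefficients $3e^2\sqrt{\pi/2}\approx27.8$ (twice) and $3e^2\approx22.2$. Ours
are $(e^2-1)/2\approx3.2$ (twice) and $e^2-1\approx6.4$, so
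Proposition~\ref{prop:main} implies their bound term by term. With uniform
$\rho$ and $\eta(x)=\rho(c_x)$, it also implies Theorem~3 of
\citet{chuang2020}, whose coefficient is $e^{3/2}\sqrt{\pi/2}\approx5.6$.

Appendix~\ref{app:gen} states and proves the generalization theorem, with
explicit constants.

\section{Discussion}

The proof of Proposition~\ref{prop:main} uses independence only among the
terms of $U$ and among the terms of $V$. It therefore covers the choice
$v_1=x^+$ made in the experiments of \citet{chuang2020} and \citet{wang2023}.

The constants must depend on $\gamma$, so the normalization $\gamma=1$ is part
of the original statement. To see this, map two equally likely classes to
antipodal points of norm $\gamma$ and take $\eta=0$. As $N\to\infty$, the gap
$\sL-\Lbar$ tends to $\log((1+e^{2\gamma^2})/2)$. This is unbounded in
$\gamma$, while the expectation in $\varepsilon(\eta)$ is at most $5/2$.

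\subsection*{Limitations}

The comparison with the supervised loss (Lemma~\ref{lem:sup}) is a repair, and
it is no shorter than the step it replaces. It carries an additive error
$e^4/N$, whereas the corresponding lemma of \citet{wang2023} claims none. The
$\sO(1/\sqrt N)$ term of their theorem absorbs this error, so the theorem
holds in full. We do not decide whether their intermediate lemma is true as
stated. Like theirs, our generalization theorem concerns dot-product
similarity and linear classification.

\section{Conclusion}

The approximation bound for sample-specific debiasing follows from a Lipschitz
estimate and a variance bound. The resulting classification guarantee holds
for nonuniform classes, with coefficients that do not grow with the size of
the task or the number of negative samples.

\appendix

\section{Theoretical Results}

We use the following fact, known as Popoviciu's inequality: a random variable
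confined to an interval of length $\ell$ has standard deviation at most
$\ell/2$. Indeed, its variance is at most its mean squared distance from the
midpoint.

\subsection{Proof for Proposition~\ref{prop:main}}\label{app:main}

\begin{proof}
Condition on $x$ and $c_x$. Put $\alpha=1/(1-\eta(x))$,
$\beta=1/(1-\rho(c_x))$, and $\ell=e^{\gamma^2}-e^{-\gamma^2}$.

For $a>0$, the map $t\mapsto\log(1+a\max\{t,e^{-\gamma^2}\})$ is
$e^{\gamma^2}$-Lipschitz: it is constant up to $e^{-\gamma^2}$ and has
derivative $a/(1+at)\le1/t$ afterwards. Since $\bar g\ge e^{-\gamma^2}$, the
integrands of $\sL$ and $\Lbar$ differ by at most $e^{\gamma^2}|g_0-\bar g|$.

We have $g_0=V+\alpha(U-V)$ and $\bar g=\E V+\beta(\E U-\E V)$, so
\[
  g_0-\bar g=\beta(U-\E U)-(\beta-1)(V-\E V)+(\alpha-\beta)(U-V).
\]
Here $U$ and $V$ are averages of $N$ and $M$ independent variables in a common
interval of length $\ell$. Their standard deviations are thus at most
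$\ell/(2\sqrt N)$ and $\ell/(2\sqrt M)$, and $|U-V|\le\ell$. Hence
\[
  \E|g_0-\bar g|\le
  \ell\left(\frac{\beta}{2\sqrt N}+\frac{\beta-1}{2\sqrt M}
  +|\alpha-\beta|\right).
\]
Multiply by $e^{\gamma^2}$ and average over $x$ and $c_x$.
\end{proof}

\subsection{Classification Generalization Bounds}\label{app:gen}

We keep the assumptions of \citet{wang2023}: $\gamma=1$, every encoder
satisfies $\|f(\cdot)\|\le1$, and $s(x,x')=f(x)^\top f(x')$. We write $\sL(f)$
and $\Lbar(f)$ for the two losses, $\rho_j$ for $\rho(j)$, and
$\rho_{\min}=\min_j\rho_j>0$.

Fix $K\le|\sC|$. A task is a $K$-element set $\sT\subseteq\sC$, drawn with
probability proportional to $\prod_{j\in\sT}\rho_j$. Within it, the label
$c\in\sT$ has probability $\rho_c/\rho(\sT)$, and $x\sim\sD_c$. The average
supervised loss is
\[
  \Lsup(f)\triangleq\E_{\sT}\inf_{W\in\R^{K\times D}}
  \E\Bigl[\log\sum_{j\in\sT}e^{(W_j-W_c)^\top f(x)}\Bigm|\sT\Bigr].
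\]
Taking $W=0$, and using $g,\bar g\ge e^{-1}$, gives for every $f$
\begin{equation}\label{eq:trivial}
  \Lsup(f)\le\log K,
  \qquad
  \min\{\sL(f),\Lbar(f)\}\ge\log(1+Ne^{-2}).
\end{equation}
It follows that $\Lsup(f')-\sL(f)\le\log(e^2K/N)\le eK/N$ for any two
encoders. This alone proves the generalization theorem if the constant in its
$\sO(1/\sqrt N)$ term may depend on $K$. We prove it with constants that do
not.

The original comparison of $\Lsup$ with $\Lbar$ treats the label of a random
task as having distribution $\rho$. This can fail for nonuniform classes: if
$\rho=(\frac12,\frac14,\frac14)$ and $K=2$, the first label has probability
$\frac45\cdot\frac23=\frac8{15}$. The next lemma shows that the change of
distribution costs no more than a task saves by omitting classes.

\begin{lemma}\label{lem:sup}
If $N\ge(1-\rho_{\min})/\rho_{\min}$, then $\Lsup(f)\le\Lbar(f)+e^4/N$ for
every encoder $f$.
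\end{lemma}

\begin{proof}
By \eqref{eq:trivial}, we may assume $N<e^2(K-1)$. Let $\Prob$ and $\E$ refer
to the triple $(\sT,c,x)$ above, and let $\E_\rho$ refer to $c\sim\rho$,
$x\sim\sD_c$. Call a least likely class $0$, and put $p=\Prob(0\in\sT)$. With
$\mu_j=\E_{x'\sim\sD_j}f(x')$, define
\[
  z_j=e^{(\mu_j-\mu_c)^\top f(x)}\in[e^{-2},e^2],
  \qquad
  Z=\sum_{j\in\sT\setminus\{c\}}z_j,
  \qquad
  Y=N\sum_{j\ne c}\frac{\rho_j}{1-\rho_c}\,z_j .
\]
We show that
\begin{equation}\label{eq:chain}
  \Lsup(f)-e^4/N\;\le\;\E\log Y+\log p\;\le\;\E_\rho\log Y\;\le\;\Lbar(f).
\end{equation}
For the last inequality, drop the ``$1+$'' in $\Lbar$, use
$\E_{x^-\sim\sD_j}e^{f(x)^\top f(x^-)}\ge e^{f(x)^\top\mu_j}$, and average
$f(x^+)$ to $\mu_c$.

For the other two, note that a pair $(\sT,c)$ with $c\in\sT$ has probability
$\rho_c\,\omega(\sT)$, where $\omega(\sT)=\Prob(\sT)/\rho(\sT)$. Swapping
$0\in\sT$ for $j\notin\sT$ multiplies $\omega$ by
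\begin{equation}\label{eq:swap}
  \frac{\rho_j}{\rho_0}\cdot\frac{b+\rho_0}{b+\rho_j}
  \in\Bigl[1,\frac{\rho_j}{\rho_0}\Bigr],
  \qquad\text{where } b=\rho(\sT\setminus\{0\}).
\end{equation}

\emph{First inequality.} For $j\ne c$,
\[
  \Prob(j\in\sT\mid c)\le\frac{\rho_j}{\rho_0}\,\Prob(0\in\sT\mid c).
\]
This is clear if $0\in\{j,c\}$. Otherwise, tasks containing both $0$ and $j$
count on both sides, and \eqref{eq:swap} matches the remaining ones. The
hypothesis on $N$ gives $1/\rho_0\le N/(1-\rho_c)$. Since $\sT$ and $x$ are
independent given $c$, we get $\E[Z\mid c,x]\le\Prob(0\in\sT\mid c)\,Y$, and so
$\E[Z/Y]\le p$. Also $Z\ge(K-1)e^{-2}>Ne^{-4}$. Choosing $W_j=\mu_j$ and
applying Jensen's inequality to $\log(Z/Y)$ yields
\[
  \Lsup(f)\le\E\log(1+Z)\le\E\log Z+e^4/N\le\E\log Y+\log p+e^4/N.
\]

\emph{Second inequality.} We have $\Prob(c=j)=\rho_jw_j$, where
$w_j=\sum_{\sT\ni j}\omega(\sT)$. We claim that
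\begin{equation}\label{eq:w}
  p\,\E[1/\rho(\sT)]\;\le\;w_0\;\le\;w_j\;\le\;\E[1/\rho(\sT)].
\end{equation}
The right bound holds because $\sum_{\sT}\omega(\sT)=\E[1/\rho(\sT)]$, and the
middle one follows from \eqref{eq:swap}. The left bound is an equality if
$p=1$. Otherwise, draw independent tasks $I\cup\{0\}$ and $J$, conditioned to
contain $0$ and to omit $0$ respectively, so that $|I|=K-1$ and $|J|=K$. The
probability of $(I,J)$ depends only on $I\cap J$ and $I\cup J$. Given these
two sets, each of $I$ and $J$ is therefore uniform among the sets of its size
lying between them. Hence deleting a uniformly chosen element of
$J\setminus I$ from $J$ leaves a set distributed as $I$. (This monotonicity is
a special case of a theorem of \citealp{efron1965}.) The deleted class has
mass at least $\rho_0$, so
\[
  \E[1/\rho(\sT)\mid0\notin\sT]\le\E[1/\rho(\sT)\mid0\in\sT]=w_0/p,
\]
which proves \eqref{eq:w}.

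Thus $\log w_c$ lies in an interval of length $\log(1/p)$, while $\log Y$ lies
in one of length $4$. Let $F(t)=\E_\rho[w_c^t\log Y]/\E_\rho[w_c^t]$. Then
$F'(t)$ is the covariance of $\log w_c$ and $\log Y$ under the distribution
reweighted by $w_c^t$. By the Cauchy--Schwarz and Popoviciu inequalities,
$F'(t)\le\frac12\log(1/p)\cdot2$. Therefore
$\E\log Y-\E_\rho\log Y=F(1)-F(0)\le\log(1/p)$, completing \eqref{eq:chain}.
\end{proof}

We turn to learning from data. As in \citet{wang2023}, let $\eta=\kappa\circ f$
with $\kappa:\R^D\to[0,\eta_{\max}]$ and $\eta_{\max}<1$. The integrand of
$\sL(f)$ is then a fixed function $h$ of the $N+M+2$ embeddings of
$x,x^+,\{u_n\},\{v_m\}$, defined on a product of unit balls. The training set
$\sS$ consists of $T$ independent such tuples. Let $f_t\in\R^{(N+M+2)D}$ list
the embeddings of tuple $t$, and let $\hat f$ minimize
$\Lhat(f)=\frac1T\sum_th(f_t)$ over a class $\sF$ of encoders. The empirical
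Rademacher complexity is
\[
  \sR_{\sS}(\sF)\triangleq
  \E_\sigma\sup_{f\in\sF}\sum_{t=1}^T\langle\sigma_t,f_t\rangle,
\]
where all coordinates of the vectors $\sigma_t$ are independent uniform signs.

We need three general inequalities, on which the original proof also rests.
Let $\tau_1,\dots,\tau_T$ be independent uniform signs and put
$r=\frac1T\E_\tau\sup_f\sum_t\tau_th(f_t)$.
\begin{itemize}
\item \emph{Symmetrization} \citep[proof of Theorem~3.3]{mohri2018}. Both
$\E\sup_f(\sL-\Lhat)(f)$ and $\E\sup_f(\Lhat-\sL)(f)$ are at most $2\E r$.
\item \emph{McDiarmid's inequality} \citep[Appendix~D]{mohri2018}. If a
function $\Phi$ of $T$ independent variables changes by at most $b$ when one
variable is replaced, then $\Phi\le\E\Phi+b\sqrt{T\log(1/\delta)/2}$ with
probability at least $1-\delta$.
\item \emph{Vector contraction} \citep[Theorem~3 and
Corollary~4]{maurer2016}. For any real functions $h_1,\dots,h_T$ that are
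$L$-Lipschitz in the Euclidean norm,
$\E_\tau\sup_f\sum_t\tau_th_t(f_t)\le\sqrt2\,L\,\sR_{\sS}(\sF)$.
\end{itemize}

\begin{lemma}\label{lem:erm}
Suppose that $h$ is $L_h$-Lipschitz and takes values in an interval of length
$B$. With probability at least $1-\delta$, for all $f\in\sF$,
\[
  \sL(\hat f)\le\sL(f)+\frac{4\sqrt2\,L_h\sR_{\sS}(\sF)}{T}
  +3B\sqrt{\frac{2\log(1/\delta)}{T}}.
\]
If $\kappa$ is $L_\kappa$-Lipschitz and $A=1/(1-\eta_{\max})$, one may take
$L_h=e^2(4A+A^2L_\kappa)$ and $B=4+\log A$.
\end{lemma}

\begin{proof}
Let $\Phi=\sup_f(\sL-\Lhat)(f)+\sup_f(\Lhat-\sL)(f)-4r$. Since
$\Lhat(\hat f)\le\Lhat(f)$, we have $\sL(\hat f)-\sL(f)\le\Phi+4r$.
Symmetrization gives $\E\Phi\le0$. Replacing one tuple changes $r$ and each
supremum by at most $B/T$, so McDiarmid's inequality applies with $b=6B/T$.
Contraction gives $r\le\sqrt2L_h\sR_{\sS}(\sF)/T$, and the bound follows.

For the constants, $h=\log(1+Ne^y)$ is a $1$-Lipschitz function of
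$y=\log g-s(x,x^+)$. Write $g_0=\alpha U-(\alpha-1)V$ with
$\alpha=1/(1-\eta(x))\in[1,A]$. Then $e^{-1}\le g\le Ae$, so
$y\in[-2,2+\log A]$, which gives $B$. If the tuple of embeddings moves a
distance $d$, each similarity moves by at most $2d$, the averages $U$ and $V$
by at most $2ed$, and $\alpha$ by at most $A^2L_\kappa d$. As $|U-V|\le e$ and
$\log g$ is $e$-Lipschitz in $g_0$, the value $y$ moves by at most
\[
  2d+e\bigl[(2A-1)\,2ed+eA^2L_\kappa d\bigr]\le e^2(4A+A^2L_\kappa)\,d.
  \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:gen}
Let $N\ge(1-\rho_{\min})/\rho_{\min}$, and let $L_h$ and $B$ be as in
Lemma~\ref{lem:erm}. With probability at least $1-\delta$, for all $f\in\sF$,
\[
  \Lsup(\hat f)\le\sL(f)+\varepsilon(\eta)+\frac{e^4}{N}
  +\frac{4\sqrt2\,L_h\sR_{\sS}(\sF)}{T}
  +3B\sqrt{\frac{2\log(1/\delta)}{T}},
\]
where $\eta=\kappa\circ\hat f$.
\end{theorem}

\begin{proof}
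Lemma~\ref{lem:sup} and Proposition~\ref{prop:main} hold for every encoder, so
$\Lsup(\hat f)\le\sL(\hat f)+\varepsilon(\eta)+e^4/N$. Now apply
Lemma~\ref{lem:erm}.
\end{proof}

In particular, $\Lsup(\hat f)-\sL(f)$ is at most
\[
  \sO\left(\frac1{\sqrt N}+\frac1{\sqrt M}
  +\E\left|\frac1{1-\eta(x)}-\frac1{1-\rho(c_x)}\right|
  +\frac{L_h\sR_{\sS}(\sF)}{T}+B\sqrt{\frac{\log(1/\delta)}{T}}\right),
\]
which is the theorem of \citet{wang2023}. As in their proof, $\eta$ is the
estimate attached to $\hat f$, and the first two terms hide the factors
$\E[1/(1-\rho(c_x))]$ and $\E[\rho(c_x)/(1-\rho(c_x))]$. All other hidden
constants are absolute. Their $L_h$ has order $A^2\sqrt{N+M+L_\kappa^2}$ and
their $B$ has order $\log N$, whereas ours depend on neither $N$ nor $M$.

\end{document}
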